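# Square-Summable Relative Tracking Errors for Networked Strongly Convex Problems That Are Only Lipschitz in Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what prediction achieves for smooth, strongly convex networked problems whose gradient is only Lipschitz in time. The known error bound in this setting is $O(h)$ for sampling period $h$, with or without prediction. We show that, on each fixed problem, a decentralized secant method started at the optimizer does better: its root-mean-square error divided by $h$ is square-summable over the periods $h=2^{-j}$. One communication round per sample suffices. Conversely, if the network diameter exceeds the number of rounds per sample, then every deterministic method can be made to exceed any given square-summable sequence, up to a constant and for all small dyadic periods, on a single problem. Prediction from the exact time derivative is worse than the secant, since it admits no rate better than $O(h)$. For unconstrained problems with continuous monitoring and instantaneous messages, an event-triggered variant keeps the error below $\varepsilon=2^{-j}$ at all times with $o(1/\varepsilon)$ updates.**

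## I. Introduction

Consider a connected undirected network of $n$ nodes, in which node $i$ chooses $y^i$ in a nonempty closed convex set $Y^i\subseteq\mathbb R^p$. Write $y=[y^1;\dots;y^n]$ and $Y=Y^1\times\dots\times Y^n$. The nodes wish to follow

$$y^*(t):=\operatorname*{argmin}_{y\in Y}F(y;t),\qquad F(y;t):=\Phi(y;t)+G(y;t),\tag{1}$$

where $\Phi$ collects private costs and $G$ couples neighbors. Simonetto, Mokhtari, Koppel, Leus and Ribeiro [1] proposed the prediction-correction method DePCoT for (1). They state a tracking error of $O(h^2)$, against $O(h)$ for running (correction-only) methods. Their hypotheses bound $\nabla_{ty}F$, $\nabla_{yyy}F$ and $\nabla_{yty}F$, but not $\nabla_{tty}F$. The omission appears to be a slip, since the centralized analysis [2] includes that bound. It nevertheless raises a question. *What does prediction achieve when the optimizer has bounded speed but no bound on its acceleration?* This happens when the data are rough or when constraints become active.

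Existing results suggest that it achieves nothing. The higher-order bounds for extrapolation methods [3]–[5] require more smoothness, and for a Lipschitz trajectory [5, Thm. 3.7] gives $O(h)$. Madden, Becker and Dall'Anese [6] prove a lower bound for first-order methods that is proportional to the drift per sample. Their hard problem, however, is built for one sampling period. We show that no single problem can be that hard at more than a bounded number of dyadic periods.

We first define a secant tracker and an event-triggered variant (Section II). We then prove that the relative errors of the tracker are square-summable over sampling periods (Theorem 1). The exponent 2 is optimal, and so is the order of the constant on chains with few rounds per sample (Theorem 2). Neither running gradient descent nor DePCoT has this property (Theorem 3). The event-triggered variant turns the gain into fewer messages at uniform accuracy (Theorem 4). Section IV evaluates an example, and the Appendix contains all proofs.

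The tools are classical. Lemma 1 is a form of the quantitative differentiation estimates of Dorronsoro [7] and Jones [8]. The lower bound uses the complex Riesz product of Salem and Zygmund [9], and the event-triggered rule is an online form of adaptive dyadic approximation [10]. The closest earlier idea is selective prediction [11], [12], where averages of an arbitrary bounded sequence are predicted at a randomly chosen scale. To our knowledge, the resulting characterization of tracking errors is new.

## II. Problem formulation and algorithm definition

As in [1], let

$$\Phi(y;t)=\sum_i\phi^i(y^i;t),\qquad G(y;t)=\sum_i\sum_{i'\in\mathcal N^i\cup\{i\}}g^{i,i'}(y^i,y^{i'};t),$$

where $\mathcal N^i$ is the neighborhood of $i$. We take the horizon to be $[0,1]$ and sample at $t_k=kh$. At time $t_k$, each node observes the terms that involve its variable, takes part in $K\ge1$ rounds of exchange with its neighbors, and outputs $y_k^i$. To remove the transient, all methods start from $y_0=y^*(0)$. We set $y^*(t)=y^*(0)$ for $t<0$.

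We run a method on the same problem with each period $h_j=2^{-j}$ and define its *relative error*

$$\beta_j:=\frac1{h_j}\Big(h_j\sum_{k=1}^{1/h_j}\|y_k-y^*(t_k)\|^2\Big)^{1/2}.\tag{2}$$

An $O(h)$ error bound says only that $(\beta_j)$ is bounded.

### A. Secant tracking

Let $m$ be the strong convexity constant of $\Phi$, let $L$ be the Lipschitz constant of $\nabla_yG$, and put $\kappa=L/m$. Denote by $\mathcal C_s(x)$ the result of $R=\lceil12\sqrt\kappa\rceil$ iterations of FISTA on problem (1) at time $s$, started from $x$. Each iteration takes a gradient step of size $1/L$ on $G$, which costs one round. It then takes a local proximal step on $\Phi$ over $Y$.

FISTA has optimality gap at most $2L\|x-y^*(s)\|^2/(R+1)^2$ [13, Thm. 10.34]. Strong convexity therefore gives

$$\|\mathcal C_s(x)-y^*(s)\|\le\tfrac16\|x-y^*(s)\|.\tag{3}$$

Let $N$ be the least power of two with $NK\ge R$, so that $N\le2+24\sqrt\kappa/K$. Algorithm 1 spreads one correction over $N$ samples and extrapolates in the meantime. It combines the secant predictor of [3] with the long steps of [6].

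**Algorithm 1** Secant tracking

Set $\tau=Nh$, $s_b=b\tau$ and $z_{-2}=z_{-1}=y^*(0)$. For $b=0,1,\dots$:

1. At each sample $t_k\in(s_b,s_{b+1}]$, output $y_k=P_Y\big[z_{b-1}+\frac{t_k-s_{b-1}}{\tau}(z_{b-1}-z_{b-2})\big]$.
2. Use the $NK$ rounds of these samples to compute $z_b=\mathcal C_{s_b}(2z_{b-1}-z_{b-2})$.

### B. Event-triggered tracking

This variant uses a different model. Let $Y=\mathbb R^{np}$. The nodes observe their costs continuously and remember them, and messages take no time. Given a tolerance $\varepsilon$, put

$$\delta=\frac{m\varepsilon}{4\sqrt n\,(L+M)},$$

where $M$ is the Lipschitz constant of $\nabla_y\Phi$. The nodes run Serve$([0,1))$.

**Algorithm 2** Serve$(I)$, for a dyadic interval $I=[s,s+\tau)$

1. *Update.* Compute $z$ and $z'$ within $\delta$ of $y^*(s)$ and $y^*(s-\tau)$, and exchange their blocks with neighbors.
2. Output $x(t)=z+\frac{t-s}{\tau}(z-z')$ while $t\in I$ and every node has $\|\nabla_{y^i}F(x(t);t)\|<m\varepsilon/\sqrt n$.
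3. If the test fails at some node, flood an alarm. Then call Serve, in order, on each half of $I$ that has not yet ended.

Step 1 starts from the outputs just before times $s$ and $s-\tau$, or from $y^*(0)$ for times $\le0$. These points are $\varepsilon$-accurate, so $\lceil\log_6(\varepsilon/\delta)\rceil$ applications of (3) to each suffice. Step 2 needs no communication. Hence the number of messages per update is bounded independently of $\varepsilon$.

## III. Convergence analysis

We work under the following conditions.

**Assumption 1:** Each $\phi^i(\cdot;t)$ is $m$-strongly convex with $M$-Lipschitz gradient, where $m>0$.

**Assumption 2:** $G(\cdot;t)$ is convex with $L$-Lipschitz gradient, where $L>0$.

**Assumption 3:** $\|\nabla_yF(y;t)-\nabla_yF(y;s)\|\le C_0|t-s|$ for all $y\in Y$ and all $s,t$.

These conditions follow from those of [1]. They require neither third derivatives nor an interior optimizer. Adding the optimality conditions at two times shows that $y^*$ is Lipschitz with constant $V:=C_0/m$.

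**Theorem 1:** Under Assumptions 1–3, on every network and for every $K\ge1$, Algorithm 1 satisfies

$$\sum_{j\ge\log_2N}\beta_j^2\le(50N)^2\int_0^1\|\dot y^*(t)\|^2dt\le(50NV)^2.\tag{4}$$

Thus the root-mean-square error is $o(h_j)$ on every problem. It exceeds $\eta NVh_j$ for at most $2500/\eta^2$ of these periods, whatever the problem. Also, $\beta_j^2$ is the time integral of the squared error at the next sample, divided by $h_j^2$. By Tonelli's theorem, that error is $o(h_j)$ at almost every time. We have not optimized the numerical constants.

For the converse we use scalar problems of the same form as the sensor example of [1]:

$$F(y;t)=\tfrac m2\|y\|^2-C_0f(t)\,w^\top y+\tfrac12y^\top Ay,\qquad Y=\mathbb R^n.\tag{5}$$

Here $A$ is the graph Laplacian times $L/(2\Delta)$, where $\Delta$ is the maximum degree, and $w$ is a unit vector. The function $f$ is continuously differentiable, with $f(0)=0$ and $|\dot f|\le1$. These problems satisfy Assumptions 1–3 and all four assumptions of [1].

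By a *$K$-round method* we mean any deterministic, Borel measurable rule with $K$ rounds per sample. It may depend arbitrarily on $h$, know $A$ and $w$, and send unlimited messages. At time $t_k$ a node may use its own costs on all of $[0,t_k]$, including their time derivatives.

**Theorem 2:** Fix a network of diameter greater than $K$. There are $c>0$ and $j_0$ such that the following hold for every $K$-round method.

1. For every nonnegative sequence with $\sum_ja_j^2\le1$, there is one problem (5) with $\beta_j\ge cVa_j$ for all $j\ge j_0$.
2. If $K\le\sqrt\kappa$ and the network is a chain with $n\ge3\lceil\sqrt\kappa\rceil$, part 1 holds with $c=c_0\sqrt\kappa/K$, where $c_0>0$ is absolute.
3. For every sequence $a_j\to0$ in $[0,1]$, there is one problem (5) with $\max_k\|y_k-y^*(t_k)\|\ge cVa_jh_j$ for all $j\ge2$.

On the chains of part 2, the two theorems match up to an absolute factor. The relative errors can be kept in an $\ell^2$ ball of radius $O(V\sqrt\kappa/K)$, and every sequence in a ball of the same order can be forced for $j\ge j_0$. Part 3 explains the time average in (2), since the maximum error at a fixed sampling rate admits no such bound.

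The next result locates the methods of [1] on this scale. DePCoT predicts with $-h\hat H^{-1}\nabla_{ty}F$, where $\hat H^{-1}$ is a series for the inverse Hessian truncated at a level $K'$. It then takes one gradient step of size $\gamma$. Running gradient descent takes only the gradient step.

**Theorem 3:** Let $Y=\mathbb R^{np}$ and $0<\gamma<1/(L+M)$.

1. On every problem satisfying Assumptions 1–3, running gradient descent has
$$\liminf_j\beta_j\ge\tfrac12\big(1-\gamma(L+M)\big)\Big(\int_0^1\|\dot y^*\|^2dt\Big)^{1/2}.$$
2. For every nonincreasing sequence $a_j\to0$ with $a_0\le1$, there is one problem (5) on which DePCoT has
$$\beta_j\ge\frac{m(1-\gamma m)}{2(m+L)}\,Va_j\quad\text{for all }j.$$
This holds for every level $K'$, which may depend on $h$, and for the exact inverse.

Part 2 shows that the $O(h^2)$ conclusion of [1, Thm. 1] does need a further hypothesis. It also shows that, on these problems, finite differences have a guarantee that the exact time derivative lacks.

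Uniform accuracy can be recovered by communicating only when needed.

**Theorem 4:** Let Assumptions 1–3 hold in the model of Section II-B. Algorithm 2 keeps its error below $\varepsilon$ throughout $[0,1)$. With $\varepsilon_j=2^{-j}$, its number of updates $U(\varepsilon)$ satisfies

$$\sum_{j\ge0}\varepsilon_j^2\big(U(\varepsilon_j)-1\big)^2\le200^2\,n\,\frac{(L+M)^2}{m^2}\int_0^1\|\dot y^*(t)\|^2dt.\tag{6}$$

In particular $U(\varepsilon_j)=o(1/\varepsilon_j)$. By comparison, an output held constant between updates needs at least $\max_t\|y^*(t)-y^*(0)\|/(2\varepsilon)$ pieces. We do not claim a lower bound matching (6).

## IV. Numerical evaluation

We evaluate closed-form errors for one trajectory, without simulation. Take

$$\dot f(t)=\sum_{l\ge1}\alpha_l\cos(2\pi2^lt),\qquad\alpha_l=\frac1{l(l+1)}.$$

We compare three predictors of $f(t_{k+1})$ that are given exact past values. For $h=2^{-j}$ put $\theta_l=2\pi2^{l-j}$. The terms of $f$ with $l\ge j-1$ vanish on the sampling grid, and the others are orthogonal on it. Over one period, the mean squared error divided by $h^2$ is therefore

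$$2\sum_{l\le j-2}\alpha_l^2\frac{\sin^2(\theta_l/2)}{\theta_l^2}\ \ \text{(hold)},\qquad8\sum_{l\le j-2}\alpha_l^2\frac{\sin^4(\theta_l/2)}{\theta_l^2}\ \ \text{(secant)}.$$

The tangent predictor has mean error $h\sum_{l\ge j}\alpha_l=h/j$. The table lists root-mean-square errors divided by $h$.

| Predictor | $h=2^{-10}$ | $h=2^{-15}$ | $h=2^{-20}$ |
|---|---|---|---|
| Hold: $f(t_k)$ | 0.38 | 0.38 | 0.38 |
| Tangent: $f(t_k)+h\dot f(t_k)$ | ≥ 0.100 | ≥ 0.066 | ≥ 0.050 |
| Secant: $2f(t_k)-f(t_{k-1})$ | 0.019 | 0.0065 | 0.0034 |

The hold is affected by every oscillation slower than the sampling rate, and the tangent by every faster one. The secant is affected mainly by oscillations near the sampling rate. Each oscillation thus contributes appreciably to only a few terms of (4).

## Appendix: Proofs

### A. A square function estimate

For a dyadic interval $I=[s,s+\tau)\subseteq[0,1)$, let $\lambda_I$ be the affine function that agrees with $y^*$ at $s-\tau$ and $s$. Put $D_I=\max_{s\le t\le s+\tau}\|y^*(t)-\lambda_I(t)\|$.

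**Lemma 1:** $\sum_ID_I^2/|I|\le100\int_0^1\|\dot y^*\|^2dt$, where the sum is over all dyadic intervals.

*Proof:* Let $v=\dot y^*$, and let $v_j$ be the step function of its averages on dyadic intervals of length $2^{-j}$. All these functions vanish for $t<0$. Put $d_0=v_0$ and $d_l=v_l-v_{l-1}$ for $l\ge1$. The $d_l$ are orthogonal in $L^2$ and sum to $v$, so their norms $\rho_l$ satisfy $\sum_l\rho_l^2=\int_0^1\|v\|^2$.

For $\tau=2^{-j}$ and $s\le t\le s+\tau$,

$$y^*(t)-\lambda_I(t)=\sum_{l\le j}(t-s)\big(d_l(s)-d_l(s-\tau)\big)+\sum_{l>j}\int_s^td_l.$$

Let $D_{I,l}$ be the maximum norm of the $l$-th term.

If $l\le j$, the squared norms of the $2^l$ values of $d_l$ sum to $2^l\rho_l^2$. Its squared jumps sum to at most four times that. Hence

$$\sum_{|I|=\tau}D_{I,l}^2/\tau\le4\cdot2^{l-j}\rho_l^2.$$

If $l>j$, then $d_l$ takes opposite constant values on the two halves of each dyadic interval of length $2^{1-l}$. So $D_{I,l}\le2^{-l}\max_I\|d_l\|$, and $D_{I,l}^2\le2^{-l}\int_I\|d_l\|^2$. Hence

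$$\sum_{|I|=\tau}D_{I,l}^2/\tau\le2^{j-l}\rho_l^2.$$

Minkowski's inequality now gives

$$\Big(\sum_{|I|=2^{-j}}D_I^2/|I|\Big)^{1/2}\le2\sum_{l\le j}2^{-(j-l)/2}\rho_l+\sum_{l>j}2^{-(l-j)/2}\rho_l.$$

The right side is the convolution of $(\rho_l)$ with a kernel of total mass $5+3\sqrt2<10$. Young's inequality completes the proof. ∎

### B. Proof of Theorem 1

Fix $h=h_j$ with $\tau=Nh\le1$. Write $\lambda_b$ and $D_b$ for the quantities attached to $[s_b,s_{b+1})$, with $\lambda_{-1}\equiv y^*(0)$ and $D_{-1}=0$. Let $e_b=\|z_b-y^*(s_b)\|$, so that $e_{-1}=e_{-2}=0$. By (3),

$$e_b\le\tfrac16(D_{b-1}+2e_{b-1}+e_{b-2}).$$

Taking $\ell^2$ norms over $0\le b<1/\tau$ gives $\|e\|_2\le\frac16\|D\|_2+\frac12\|e\|_2$. Thus $\|e\|_2\le\frac13\|D\|_2$.

The affine function $\lambda_b-\lambda_{b-1}$ vanishes at $s_{b-1}$ and has norm at most $D_{b-1}$ at $s_b$. Its norm on $[s_b,s_{b+1}]$ is therefore at most $2D_{b-1}$. On that interval, the extrapolation in step 1 differs from $\lambda_{b-1}$ by at most $3e_{b-1}+2e_{b-2}$. The projection is nonexpansive, so for $t_k\in(s_b,s_{b+1}]$,

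$$\|y_k-y^*(t_k)\|\le D_b+2D_{b-1}+3e_{b-1}+2e_{b-2}.$$

The right side has $\ell^2$ norm at most $5\|D\|_2$ as a sequence in $b$. Each block contains $N$ samples, whence

$$\beta_j^2\le\frac{25N}{h}\|D\|_2^2=25N^2\sum_{|I|=Nh_j}D_I^2/|I|.$$

Sum over $j$ and apply Lemma 1. ∎

### C. A function that is unpredictable at every scale

Fix an integer $S\ge1$. For a dyadic interval $I$ with left endpoint $s$, let $t_{I,r}=s+r|I|/(2S)$ for $r=1,\dots,S$. Let $\hat f_{I,r}$ be arbitrary Borel functions of $f|_{[0,s]}$, and put

$$Z_I=\frac1{S|I|}\sum_{r=1}^S|\hat f_{I,r}-f(t_{I,r})|.$$

**Lemma 2:** If $a_j\ge0$ and $\sum_ja_j^2\le1$, there is $f\in C^1[0,1]$ with $f(0)=0$ and $|\dot f|\le1$ such that

$$2^{-j}\sum_{|I|=2^{-j}}Z_I\ge a_j/128\qquad\text{for all }j\ge28.$$

*Proof:* We construct $f$ at random. Put $b_j=a_j+2^{-j/4}$, so that $\|b\|_2<3$. Split the indices $j\ge0$ into consecutive finite blocks $B_1,B_2,\dots$, such that the tail of $b$ after $B_\nu$ has norm at most $2^{-\nu}$. The norms $\sigma_\nu$ of $b$ on the blocks then satisfy $\sum_\nu\sigma_\nu\le4$.

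Give each dyadic interval $I$ an independent fair sign $\xi_I$. For $|I|=2^{-j}$, let $\chi_j$ equal $\xi_I$ on the left half of $I$ and $-\xi_I$ on the right half. Define

$$g_\nu(t)=\frac{\sigma_\nu}8\operatorname{Im}\prod_{j\in B_\nu}\Big(1+\mathrm i\,\frac{b_j}{\sigma_\nu}\chi_j(t)\Big),$$

with $g_\nu=0$ for $t<0$. The product has modulus at most $e^{1/2}<2$, so $|g_\nu|\le\sigma_\nu/4$.

Let $\tilde g_\nu(t)$ be the average of $g_\nu$ over $[t-\eta_\nu,t]$, where $\eta_\nu=2^{-\max B_\nu}/(2S)$. Set $f(0)=0$ and $\dot f=\sum_\nu\tilde g_\nu$. This series of continuous functions converges uniformly, and $|\dot f|\le1$.

Now fix $j\in B_\nu$ and an interval $I$ of length $2^{-j}$ with left endpoint $s$. Let $\mathcal F_I$ be generated by the signs of all longer intervals and of all intervals contained in $[0,s)$. Then $f|_{[0,s]}$ and $\hat f_{I,r}$ are $\mathcal F_I$-measurable, while $\xi_I$ is independent of $\mathcal F_I$.

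Let $P_I$ be the constant value on $I$ of the product of the factors of block $B_\nu$ with index below $j$. At a point of $I$, the factors with index above $j$ are independent of each other and of $(\mathcal F_I,\xi_I)$, and they have mean 1. Hence

$$\mathbb E[\xi_Ig_\nu(t)\mid\mathcal F_I]=\tfrac18b_j\operatorname{Re}P_I\quad\text{on the left half of }I.$$

This conditional expectation vanishes for $t<s$, and also for all other blocks, because those values do not involve $\xi_I$. Since $t_{I,r}-s\ge\eta_\nu$, averaging and integrating give

$$\mathbb E\big[\xi_I\big(f(t_{I,r})-\hat f_{I,r}\big)\mid\mathcal F_I\big]=\tfrac18b_j\operatorname{Re}P_I\cdot(t_{I,r}-s-\eta_\nu/2).$$

The last factor is at least $(t_{I,r}-s)/2$, whose average over $r$ is at least $|I|/8$. Therefore

$$\mathbb E[Z_I\mid\mathcal F_I]\ge b_j|\operatorname{Re}P_I|/64.\tag{7}$$

For every choice of signs, the average of $P_I$ over the $2^j$ intervals is 1. Indeed, each $\chi_l$ has mean zero on the dyadic intervals of length $2^{-l}$, on which the earlier factors are constant. The right sides of (7) thus average to at least $b_j/64$.

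We may assume that $\hat f_{I,r}$ lies within $|I|/2$ of $f(s)$, since clipping it to that range can only reduce $Z_I$. Then $0\le Z_I\le1$. The fields $\mathcal F_I$ increase from left to right, and $Z_I$ is measurable with respect to the next one. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(2^{-j}\sum_IZ_I<\frac{b_j}{128}\Big)\le\exp\Big(-2^{j+1}\frac{b_j^2}{128^2}\Big)\le\exp\big(-2^{j/2-13}\big).$$

These bounds sum to less than 1 over $j\ge28$, so some choice of signs works for all such $j$. ∎

### D. Proof of Theorem 2

Put $H=mI+A$, so that $y^*(t)=C_0f(t)H^{-1}w$. Let $S$ be a power of two. Suppose that a unit vector $u$ is supported more than $KS$ hops from the support of $w$, and that $\mu:=m\,u^\top H^{-1}w>0$.

Only nodes in the support of $w$ observe $f$. What they learn after time $t_{k-S}$ travels at most $KS$ hops before $y_k$ is output. Hence $\hat f_k:=u^\top y_k/(\mu V)$ depends only on $f$ up to time $t_{k-S}$, and

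$$\|y_k-y^*(t_k)\|\ge\mu V|\hat f_k-f(t_k)|.\tag{8}$$

For the period $h_j$, consider the dyadic intervals of length $2Sh_j$. The times $t_{I,r}$ are half of the sample times, and the corresponding $\hat f_k$ are predictors of the kind allowed in Lemma 2. Apply that lemma with the index shifted by $\log_2(2S)$. A root mean square is at least a mean, so we obtain one $f$ with

$$\beta_j\ge\frac1{h_j}\cdot\frac12\cdot\mu V\cdot2Sh_j\cdot\frac{a_j}{128}=\frac{\mu S}{128}Va_j,\qquad j\ge29+\log_2S.\tag{9}$$

*Part 1.* Take $S=1$, and let $u$ and $w$ be the coordinate vectors of two nodes more than $K$ hops apart. The matrix $H$ is an irreducible nonsingular M-matrix. Its inverse has positive entries, so $\mu>0$.

*Part 2.* On a chain, $H/m$ is the identity plus $\kappa/4$ times the Laplacian. On $\mathbb Z$, direct substitution shows that this operator has Green function $q^{|x|}/\sqrt{1+\kappa}$, where

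$$q=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}=e^{-2\operatorname{arsinh}(1/\sqrt\kappa)}\ge e^{-2/\sqrt\kappa}.$$

By the method of images, the Green function of the finite chain equals this function plus positive reflected terms.

Let $d=\lceil\sqrt\kappa\rceil$, and note that $d\le2\sqrt\kappa$ because $\kappa\ge1$. Take $u$ and $w$ to be the normalized indicators of $\{1,\dots,d\}$ and $\{2d+1,\dots,3d\}$. Then

$$\mu\ge\frac{d\,q^{3d}}{\sqrt{1+\kappa}}\ge\frac{e^{-12}}{\sqrt2}.$$

The supports are $d+1$ hops apart, so $S$ can be the largest power of two not exceeding $\sqrt\kappa/K$. Then $S>\sqrt\kappa/(2K)$, and (9) proves the claim.

*Part 3.* Take $u$, $w$ and $S$ as in part 1. The intervals $[1-4h_j,1-2h_j)$ with $j\ge2$ tile $[0,1)$ from left to right. On the $j$-th interval, with left endpoint $s$, put

$$f(t)=\pm\frac{2a_jh_j}\pi\sin^2\frac{\pi(t-s)}{2h_j},$$

and set $f(1)=0$. Then $|\dot f|\le1$, and $f\in C^1[0,1]$ because $a_j\to0$. With period $h_j$, the predictor at time $s+h_j$ depends only on the earlier signs. Choose the signs one after another so that this predictor errs by at least $2a_jh_j/\pi$, and apply (8). ∎

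### E. Proof of Theorem 3

*Part 1.* Put $\theta=\gamma(L+M)$ and $e_k=\|y_k-y^*(t_k)\|$. The gradient step has length at most $\theta\|y_k-y^*(t_{k+1})\|$, so $e_{k+1}\ge(1-\theta)\|y_k-y^*(t_{k+1})\|$. Consequently

$$\|y^*(t_{k+1})-y^*(t_k)\|\le e_k+\frac{e_{k+1}}{1-\theta}.$$

Taking $\ell^2$ norms gives $\|v_j\|_{L^2}\le2\beta_j/(1-\theta)$, with $v_j$ as in Lemma 1. The claim follows because $v_j\to\dot y^*$ in $L^2$.

*Part 2.* In (5), take $w=\mathbf 1/\sqrt n$ and

$$\dot f(t)=\sum_{l\ge0}(a_l-a_{l+1})\cos(2\pi2^lt).$$

Then $Aw=0$ and $y^*(t)=Vf(t)w$. For this problem, the truncated inverse of [1, Eq. (11)] is

$$\hat H^{-1}=\sum_{r=0}^{K'}(m+L)^{-r-1}(LI-A)^r.$$

Hence $\hat H^{-1}w=(\omega/m)w$ with $m/(m+L)\le\omega\le1$, and $\omega=1$ for the exact inverse. The errors have the form $y_k-y^*(t_k)=Vx_kw$, where $x_0=0$ and

$$\frac{x_{k+1}}{1-\gamma m}-x_k=\omega h\dot f(t_k)-\big(f(t_{k+1})-f(t_k)\big).$$

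Sum over $0\le k<1/h$ with $h=h_j$. The cosines with $l<j$ sum to zero, those with $l\ge j$ equal 1 at every sample, and $f(1)=f(0)$. The right side therefore sums to $\omega a_j$. By Cauchy–Schwarz,

$$\omega a_j\le\frac2{1-\gamma m}\sum_{k=1}^{1/h}|x_k|\le\frac{2\beta_j}{(1-\gamma m)V}.\qquad∎$$

### F. Proof of Theorem 4

While all tests pass, $\|\nabla_yF(x(t);t)\|<m\varepsilon$. By strong convexity the error is then below $\varepsilon$.

If a test fails for the interval $I$ at time $t$, then $(L+M)\|x(t)-y^*(t)\|\ge m\varepsilon/\sqrt n$, so $\|x(t)-y^*(t)\|\ge4\delta$. Since $\|x-\lambda_I\|\le3\delta$ on $I$, this forces $D_I\ge\delta$.

Let $Q(\delta)$ be the number of dyadic intervals with $D_I\ge\delta$. It is finite because $D_I\le2V|I|$. Each interval is served at most once, and each failure produces at most two calls. So the recursion terminates, with $U(\varepsilon)\le1+2Q(\delta)$.

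The $r$-th longest dyadic interval has $1/|I|\ge r/2$. Any $Q$ distinct dyadic intervals therefore satisfy $\sum1/|I|\ge Q^2/4$. Let $\delta_j$ be the value of $\delta$ for $\varepsilon_j$. Then

$$\sum_j\delta_j^2Q(\delta_j)^2\le4\sum_I\frac1{|I|}\sum_{j:\,\delta_j\le D_I}\delta_j^2\le\frac{16}3\sum_I\frac{D_I^2}{|I|}.$$

Multiply by $4(\varepsilon_j/\delta_j)^2=64n(L+M)^2/m^2$ and apply Lemma 1. Since $64\cdot\frac{16}3\cdot100<200^2$, this gives (6). ∎
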